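# A Short Proof of the Threshold and Risk Bounds for Design-adapted Wavelets in Nonlinear Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Delouille and von Sachs found a threshold of order $\log n/\sqrt n$ that removes, with high probability, the noise from the design-adapted Haar coefficients of a nonlinear autoregression. They also bounded the $l_2$-risk of the soft-thresholded coefficients. We give a short, self-contained proof of both results, with no blocking, coupling or multiscale decomposition of the random intervals. As in their work, the series is stationary and geometrically $\beta$-mixing with a continuous marginal distribution, the innovations have all moments, and the levels satisfy $2^j\le Cn^{1-\alpha}$ for some $\alpha>0$. Under these assumptions the proof shows that a deterministic threshold of order $\sqrt{\log n/n}$ already suffices.

**Keywords:** autoregressive design, $\beta$-mixing, Haar wavelets, martingale, soft thresholding.

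## 1 Introduction

A basic nonparametric model for a time series is the autoregression

$$X_t=m(X_{t-1})+\epsilon_t,\qquad t=1,\dots,n, \tag{1.1}$$

with an unknown function $m$ and centred i.i.d. innovations $\epsilon_t$. Its design points are random and irregularly spaced. The design-adapted wavelets of [5, 6] accommodate such designs by cutting the line at empirical quantiles. In (1.1), however, these quantiles depend on the innovations, so conditioning on the design does not leave independent noise.

Delouille and von Sachs [7] overcame this difficulty by a method of Neumann and Kreiss [13]. They decompose each random interval into fixed dyadic intervals of many scales. On each piece they couple blocks of observations with independent blocks and apply Bernstein's inequality. A second, longer computation integrates the tail bounds to control the risk. Our comparisons refer to the discussion paper [7]; we have not consulted the text of the later journal article [8].

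Related uniform bounds are known for regression trees. Following Wager and Walther [15], Davis and Nielsen [3] and Zhang, Lu and Zheng [16] control averages over data-dependent cells in time series. They allow several covariates, but require a bounded regression function and exponentially light tails. Their logarithmic factors, $(\log n)^2$ and $(\log n)^{3/2}$, are too large to give the threshold of [7].

We prove both results of [7], under the assumptions recalled in Section 3.1 and for the levels $2^j\le Cn^{1-\alpha}$.

1. With probability $1-O(n^{-\lambda})$, all noise terms lie below a deterministic threshold of order $\sqrt{\log n/n}$. This implies Theorem 4.1 of [7].
2. The risk bound, Theorem 4.6 of [7], follows from the first result by the Cauchy–Schwarz inequality, with a smaller remainder.

The ingredients are known. The martingale structure of autoregressive noise is used by Hoffmann [12] and by Baraud, Comte and Viennet [1]. Delattre and Gaïffas [4] normalize it by the observed number of design points. Our exponential bound is a version of Freedman's argument [11], with a quadratic in place of the exponential, much as in Catoni [2]. Rakhlin, Sridharan and Tewari [14], in online learning, reduce a supremum of martingales to a finite maximum by using bins so fine that no two points share one. What we add is to adapt this last device to a mixing design and to combine it with the known counts of empirical quantile intervals.

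Section 2 recalls the transform, and Section 3 gives the assumptions and the idea of the proof. The results are stated in Section 4 and proved in Section 5. No result of the papers above is used in the proofs.

## 2 Design-adapted wavelet transform

As in [7], let $n$ be a power of two and put $l_j=n2^{-j}$. Let $X_{(1)}\le\dots\le X_{(n)}$ be the design points $X_0,\dots,X_{n-1}$ in increasing order, and set $X_{(n+1)}=+\infty$. The empirical quantile intervals are

$$I_{jk}=\big[X_{(kl_j+1)},\,X_{((k+1)l_j+1)}\big),\qquad 0\le k<2^j .$$

Thus $I_{jk}$ has the two halves $I_{j+1,2k}$ and $I_{j+1,2k+1}$. Whether or not there are ties,

$$\text{at most } l_j \text{ design points lie strictly between the endpoints of } I_{jk}. \tag{2.1}$$

The Haar wavelets are $\psi_{jk}=2^{j/2}(1_{I_{j+1,2k+1}}-1_{I_{j+1,2k}})$. The empirical detail coefficient is the sum of a signal term and a noise term:

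$$\hat d_{jk}=\frac1n\sum_{t=1}^n X_t\,\psi_{jk}(X_{t-1})=d_{jk}+\rho_{jk},\qquad d_{jk}=\frac1n\sum_{t=1}^n m(X_{t-1})\,\psi_{jk}(X_{t-1}).$$

Writing $S(I)=\sum_{t=1}^n\epsilon_t1_I(X_{t-1})$, we have

$$\rho_{jk}=\frac{2^{j/2}}{n}\big(S(I_{j+1,2k+1})-S(I_{j+1,2k})\big). \tag{2.2}$$

Fix any $C>0$ and $0<\alpha<1$. The coefficients retained are those indexed by

$$\mathcal J_n=\{(j,k):\ 1\le 2^j\le Cn^{1-\alpha},\ 0\le k<2^j\}.$$

Throughout, $n$ is large. In particular $\#\mathcal J_n\le n$, and

$$l_{j+1}\ge n^\alpha/(2C)\qquad\text{for all }(j,k)\in\mathcal J_n. \tag{2.3}$$

## 3 Assumptions and methodology

### 3.1 Assumptions on the model

Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$. The innovations are i.i.d. with mean zero and variance $\sigma_\epsilon^2>0$, and $\epsilon_t$ is independent of $\mathcal F_{t-1}$. This is the setting of [7], where the series is a Markov chain and $\epsilon_t$ is independent of $X_{t-1}$. The $\beta$-mixing coefficients are

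$$\beta_q=\sup_s\,E\sup_{H\in\sigma(X_t:\ t\ge s+q)}\big|P(H\mid\mathcal F_s)-P(H)\big| .$$

We assume the following.

**(A1)** The series $\{X_t\}$ is strictly stationary, its marginal distribution function $F$ is continuous, and $\beta_q=O(a^{-q})$ for some $a>1$.

**(A2)** $E|\epsilon_1|^r<\infty$ for every $r>0$.

As in [7], $\lambda>0$ denotes a constant that may be taken arbitrarily large. The threshold of [7] is expressed through the theoretical quantile intervals

$$I^\circ_{jk}=\big[F^{-1}(k2^{-j}),\,F^{-1}((k+1)2^{-j})\big).$$

It comes with a third assumption, of which we need only the following part.

**(A3)** There is a constant $\kappa=\kappa_\lambda$ such that, with probability $1-O(n^{-\lambda})$ uniformly in $(j,k)\in\mathcal J_n$, the interval $I_{jk}$ contains a theoretical quantile interval of level at most $j+\kappa$.

We use (A3) only to compare the threshold of [7] with ours.

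### 3.2 Main tool for the proofs

For a fixed interval $I$, the sum $S(I)$ is a martingale. Its conditional variances add up to $\sigma_\epsilon^2$ times the number of design points in $I$. For an interval inside $I_{jk}$, this number is bounded in advance by (2.1). No mixing is needed to exploit this.

To pass from fixed to random intervals, we round the endpoints inwards to a single grid. A union bound over a grid of polynomial size costs a factor of order $\sqrt{\log n}$, whatever the degree of the polynomial. We can therefore make the grid so fine that, with high probability, no two observations far apart in time share a cell. Each cell then holds few observations, and the rounding error is negligible. Mixing enters only here, and only for pairs of observations.

## 4 Main theoretical results

### 4.1 Thresholds that remove the noise

Define

$$\tau_n=3\sigma_\epsilon\sqrt{\frac{(3\lambda+5)\log n}{n}} . \tag{4.1}$$

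Let $j_1$ and $j_1'$ be the smallest levels of theoretical quantile intervals contained in $I_{j+1,2k}$ and in $I_{j+1,2k+1}$, respectively, with the value $+\infty$ if there is none. The threshold of [7] is

$$t_{jk}=c\,\big(2^{(j-j_1)/2}+2^{(j-j_1')/2}\big)\frac{\sigma_\epsilon\log n}{\sqrt n}. \tag{4.2}$$

**Theorem 4.1.** *Assume (A1) and (A2), and let $\lambda>0$.*

*(i) We have*

$$P\Big(\max_{(j,k)\in\mathcal J_n}|\rho_{jk}|\ge\tau_n\Big)=O(n^{-\lambda}).$$

*(ii) If (A3) also holds, then for every constant $c>0$ in (4.2),*

$$P\big(|\rho_{jk}|\ge t_{jk}\big)=O(n^{-\lambda})\qquad\text{uniformly in }(j,k)\in\mathcal J_n .$$

Part (ii) is Theorem 4.1 of [7], with an arbitrary constant $c$ and without the hypothesis made there on the number $d_n$ of dyadic pieces of a random interval.

**Remark 4.2.** The threshold $\tau_n$ has the order of the universal threshold $\sigma_\epsilon\sqrt{2\log n/n}$ for independent Gaussian noise [9, 10]. Hence the extra factor $\sqrt{\log n}$, which [7] attributes to dependence, is not needed under (A1) and (A2). We do not claim that the constant in (4.1) is sharp.

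### 4.2 Upper bound on the $l_2$-risk

Let $\eta_S(x,T)=\operatorname{sign}(x)(|x|-T)_+$ denote soft thresholding.

**Theorem 4.3.** *Assume (A1) and (A2), and take $\lambda\ge6$. Either let $T_{jk}=\tau_n$, or assume (A3) and let $T_{jk}=t_{jk}$ with any $c>0$. Then*

$$\sum_{(j,k)\in\mathcal J_n}\big(\eta_S(\hat d_{jk},T_{jk})-d_{jk}\big)^2\le\sum_{(j,k)\in\mathcal J_n}\min\big(2d_{jk}^2,\,4T_{jk}^2\big)+R_n, \tag{4.3}$$

*where $R_n\ge0$ and $ER_n=O(n^{2-\lambda/2})=O(1/n)$.*

Take expectations in (4.3) with $T_{jk}=t_{jk}$. For every $p\in(1,2)$ we obtain a constant $c'$ such that

$$\sum_{(j,k)\in\mathcal J_n}E\big(\eta_S(\hat d_{jk},t_{jk})-d_{jk}\big)^2\le\sum_{(j,k)\in\mathcal J_n}\Big(\frac{c'\sigma_\epsilon^2(\log n)^p}{n}+E\min\big(8d_{jk}^2,\,4t_{jk}^2\big)\Big).$$

This is Theorem 4.6 of [7], again without a hypothesis on $d_n$. The expectation on the right is not written in [7]. We write it because $d_{jk}$ and $t_{jk}$ depend on the design, while the left side is a number.

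## 5 Proof of the main theorems

### 5.1 Proof of Theorem 4.1

**Proof of (i).** Put

$$b=\lceil n^{\alpha/4}\rceil,\qquad M=\lceil n^{\lambda+2}\rceil,\qquad L=(3\lambda+5)\log n .$$

Give each $x\in(-\infty,+\infty]$ the label $h(x)=\lceil MF(x)\rceil\in\{0,\dots,M\}$, and let $U_t=h(X_{t-1})$. The function $h$ is nondecreasing. Since $F$ is continuous, each $U_t$ is uniform on $\{1,\dots,M\}$.

*Step 1: no label occurs often.* If $t-s\ge b$, then

$$P(U_t=U_s)\le E\max_u P(U_t=u\mid\mathcal F_{s-1})\le \frac1M+\beta_b,$$

because $U_s$ is $\mathcal F_{s-1}$-measurable. Let $\Omega_n$ be the event that, for $1\le s,t\le n$, we have $|\epsilon_t|\le b$, and $U_t\ne U_s$ whenever $t-s\ge b$. Markov's inequality with $r=4(\lambda+1)/\alpha$ gives

$$P(\Omega_n^c)\le nb^{-r}E|\epsilon_1|^r+n^2\big(M^{-1}+\beta_b\big)=O(n^{-\lambda}).$$

On $\Omega_n$, each label occurs at most $b$ times.

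*Step 2: a fixed range of labels.* Fix a level $j$ of $\mathcal J_n$, write $l=l_{j+1}$, and fix integers $0\le u\le v\le M$. Put

$$\xi_t=1\{u<U_t<v\},\qquad S_{uv}=\sum_{t=1}^n\epsilon_t\xi_t,\qquad N_{uv}=\sum_{t=1}^n\xi_t .$$

For $\theta=\pm\sigma_\epsilon^{-1}\sqrt{L/l}$, consider

$$W=\prod_{t=1}^n\frac{1+\theta\epsilon_t\xi_t+\theta^2\epsilon_t^2\xi_t}{1+\theta^2\sigma_\epsilon^2\xi_t}.$$

The $t$-th factor is positive and $\mathcal F_t$-measurable. Its conditional mean given $\mathcal F_{t-1}$ is one, since $\xi_t$ is $\mathcal F_{t-1}$-measurable. Hence $EW=1$.

By (2.3), $|\theta|b=O(n^{-\alpha/4}\sqrt{\log n})$ uniformly in $j$, so $|\theta|b\le1$ for large $n$. Use $1+x+x^2\ge e^x$ for $|x|\le1$ in the numerators, and $1+x\le e^x$ in the denominators. On $\Omega_n\cap\{N_{uv}\le l\}$ this gives

$$W\ge\exp\big(\theta S_{uv}-\theta^2\sigma_\epsilon^2N_{uv}\big)\ge\exp(\theta S_{uv}-L).$$

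If moreover $|S_{uv}|\ge2\sigma_\epsilon\sqrt{lL}$, then $W\ge e^L$ for one of the two signs of $\theta$. By Markov's inequality,

$$P\Big(\Omega_n\cap\big\{N_{uv}\le l,\ |S_{uv}|\ge2\sigma_\epsilon\sqrt{lL}\big\}\Big)\le2e^{-L}. \tag{5.1}$$

The sum of these bounds over all $j,u,v$ is at most $2n(M+1)^2e^{-L}=O(n^{-\lambda})$. So, with probability $1-O(n^{-\lambda})$, the event $\Omega_n$ occurs and none of the events in (5.1) does. Fix such an outcome.

*Step 3: the random intervals.* Let $j$ and $l$ be as above, and let $I=[x,y)$ be an empirical quantile interval of level $j+1$. Put $u=h(x)$ and $v=h(y)$. Since $h$ is nondecreasing,

$$u<U_t<v\ \Longrightarrow\ x<X_{t-1}<y,\qquad\qquad X_{t-1}\in I\ \Longrightarrow\ u\le U_t\le v .$$

By the first implication and (2.1), $N_{uv}\le l$, and therefore $|S_{uv}|<2\sigma_\epsilon\sqrt{lL}$. By both implications, $S(I)-S_{uv}$ contains only terms with label $u$ or $v$. There are at most $2b$ of these, each of absolute value at most $b$. Now $b^2=O(\sqrt l)$ by (2.3), and $L\to\infty$. Thus, for large $n$ and uniformly in $I$,

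$$|S(I)|\le2\sigma_\epsilon\sqrt{lL}+2b^2\le2.1\,\sigma_\epsilon\sqrt{lL}. \tag{5.2}$$

Inserting (5.2) and $l=n2^{-j-1}$ into (2.2) gives, for all $(j,k)\in\mathcal J_n$,

$$|\rho_{jk}|\le2.1\sqrt2\,\sigma_\epsilon\sqrt{L/n}<\tau_n .$$

**Proof of (ii).** Suppose that $I_{jk}$ contains a theoretical quantile interval of level at most $j+\kappa$. The point that splits $I_{jk}$ can cut at most one of the two dyadic halves of that interval. Hence $\min(j_1,j_1')\le j+\kappa+1$, and for large $n$

$$t_{jk}\ge c\,2^{-(\kappa+1)/2}\,\frac{\sigma_\epsilon\log n}{\sqrt n}\ge\tau_n .$$

By (A3), $P(t_{jk}<\tau_n)=O(n^{-\lambda})$ uniformly in $(j,k)$. Part (i) completes the proof. ∎

**Remark 5.1.** The average-interpolating analyzing wavelets considered in [7] have the form $2^{(j+1)/2}\sum_i\tilde g_{jik}1_{I_{j+1,i}}$. On the event where (5.2) holds for all $I$, their noise terms are at most $\tau_n\sum_i|\tilde g_{jik}|$ in absolute value, even if the $\tilde g_{jik}$ depend on the data. When these sums are uniformly bounded, this gives the extension in Remark 4.3 of [7].

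### 5.2 Proof of Theorem 4.3

Let $d,\rho$ be real numbers, let $T\ge0$, and put $\Delta=\eta_S(d+\rho,T)-d$.

If $|\rho|\le T$, then $\eta_S(d+\rho,T)$ lies between $0$ and $d$, as observed by Donoho [9]. Indeed, for $d\ge0$ we have $-T\le d+\rho\le d+T$, and the case $d\le0$ is symmetric. Also $|\Delta|\le T+|\rho|\le2T$. Thus $|\Delta|\le\min(|d|,2T)$.

If $|\rho|>T$, we use that $\eta_S(\cdot,T)$ is 1-Lipschitz:

$$|\Delta|\le|\eta_S(d,T)-d|+|\rho|=\min(|d|,T)+|\rho| .$$

In both cases,

$$\Delta^2\le\min(2d^2,4T^2)+2\rho^2\,1\{|\rho|>T\}.$$

Summing over $\mathcal J_n$ gives (4.3) with $R_n=2\sum_{\mathcal J_n}\rho_{jk}^2\,1\{|\rho_{jk}|>T_{jk}\}$.

Since $2^j\le n$, (2.2) gives $|\rho_{jk}|\le\sqrt n\cdot n^{-1}\sum_t|\epsilon_t|$, so $E\rho_{jk}^4\le n^2E\epsilon_1^4$ by Jensen's inequality. By the Cauchy–Schwarz inequality and Theorem 4.1,

$$ER_n\le2\sum_{(j,k)\in\mathcal J_n}\big(E\rho_{jk}^4\big)^{1/2}\,P\big(|\rho_{jk}|>T_{jk}\big)^{1/2}=O\big(n^{2-\lambda/2}\big).\qquad∎$$

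## References

[1] Y. Baraud, F. Comte, and G. Viennet. Model selection for (auto-)regression with dependent data. *ESAIM: Probability and Statistics*, 5:33–49, 2001.

[2] O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 48:1148–1185, 2012.

[3] R.A. Davis and M.S. Nielsen. Modeling of time series using random forests: theoretical developments. arXiv:2008.02479, 2020.

[4] S. Delattre and S. Gaïffas. Nonparametric regression with martingale increment errors. arXiv:1010.6209, 2010.

[5] V. Delouille, J. Franke, and R. von Sachs. Nonparametric stochastic regression with design-adapted wavelets. *Sankhyā, Series A*, 63:328–366, 2001.

[6] V. Delouille, J. Simoens, and R. von Sachs. Smooth design-adapted wavelets for nonparametric stochastic regression. Discussion Paper 0117, Institut de Statistique, Université catholique de Louvain, 2001.

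[7] V. Delouille and R. von Sachs. Properties of design-adapted wavelet transforms of nonlinear autoregression models. Discussion Paper 0225, Institut de Statistique, Université catholique de Louvain, 2002.

[8] V. Delouille and R. von Sachs. Estimation of nonlinear autoregressive models using design-adapted wavelets. *Ann. Inst. Statist. Math.*, 57:235–253, 2005.

[9] D.L. Donoho. De-noising by soft-thresholding. *IEEE Transactions on Information Theory*, 41:613–627, 1995.

[10] D.L. Donoho and I.M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81:425–455, 1994.

[11] D.A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

[12] M. Hoffmann. On nonparametric estimation in nonlinear AR(1)-models. *Statistics and Probability Letters*, 44:29–45, 1999.

[13] M.H. Neumann and J.-P. Kreiss. Regression-type inference in nonparametric autoregression. *Annals of Statistics*, 26:1570–1613, 1998.

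[14] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning: stochastic and constrained adversaries. arXiv:1104.5070, 2011.

[15] S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.

[16] S. Zhang, Z. Lu, and C. Zheng. A simple and effective random forest modelling for nonlinear time series data. arXiv:2511.06544, 2025.
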